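# Which Federated Reweighting Rules Can Converge? A Dichotomy Between Welfare Functions and Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods for group robustness combine client gradients using adaptive weights. Their convergence proofs assume that the weights come from a scalar objective, whereas implementations normalize the losses, clip each client's gradient, and take local steps. We determine which weighting rules admit any efficient convergence guarantee. Under mild regularity conditions there are exactly two cases. If the equilibria of a rule include the stationary points of some welfare function of the client losses, an $\epsilon$-equilibrium can be found in $O(\epsilon^{-2})$ rounds, in any dimension. Otherwise, although equilibria always exist, every randomized algorithm needs $2^{\Omega(D)}$ exact queries to find one to constant accuracy in dimension $D$. A local test separates the two cases. With three or more clients, mean-normalized softmax weighting is exponentially hard at every temperature, and per-client clipping is exponentially hard at every threshold. The same construction shows that fixed points of federated averaging are exponentially hard to find with two clients and two local steps. We also give a scale-invariant softmax rule on the tractable side.

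## 1 Introduction

Federated group distributionally robust optimization (Group DRO) trains one model for heterogeneous clients by giving more weight to clients with high loss. Hamada et al. [2026] apply it to neural combinatorial optimization and prove stationarity rates for softmax weights at a fixed temperature. That rule performs poorly in their ablation. Their main experiments instead divide the losses by their mean and clip each weighted client gradient, and they point out that their theory covers neither change. Such gaps between the analyzed and the implemented method are common. One might expect a better analysis to close them.

We study this question for general weighting rules. A rule maps the current losses and gradients to a convex combination of the gradients. An *equilibrium* is a model at which that combination vanishes. For fixed-temperature softmax weights, this is the stationarity criterion of Hamada et al. We ask for which rules *some* algorithm can find approximate equilibria efficiently on smooth nonconvex losses.

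Two obstacles arise. **Challenge 1: Cycling does not imply hardness.** A rule without a potential may have periodic orbits, but averaging, momentum, or extrapolation often removes them. A negative answer must exclude every such repair. **Challenge 2: The update fields are almost gradients.** With $G$ clients and loss-dependent weights, the antisymmetric part of the Jacobian of the update has rank at most $G$, whatever the dimension. Lower bounds for general fixed-point problems impose no such restriction.

Our key observation is that *one small cycle in loss space can drive an exponentially long trajectory in parameter space*. If a rule has no welfare function, there is a closed loop of losses that the rule regards as strictly downhill throughout. We repeat this loop along a hidden valley, and in reverse along the ridge beside it. The losses stay bounded there, yet the update vanishes only near the far end. Our contributions are as follows.

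1. **A dichotomy for weighting rules** (Proposition 1; Theorems 1, 2). Finding an equilibrium takes either $O(\epsilon^{-2})$ rounds or $2^{\Theta(D)}$ queries at constant accuracy. Two pointwise conditions decide which.
2. **Hardness of federated averaging** (Theorem 3). Fixed points of FedAvg are exponentially hard to find for any $G\ge2$ clients, any $K\ge2$ local steps, and any fixed local step size.
3. **Consequences for implemented methods** (Corollaries 1–3). Mean normalization and per-client clipping are each intractable from three clients on. Replacing the mean by an implicitly defined average restores tractability and keeps scale invariance.

## 2 Related work

**Group DRO and loss-based weighting.** Worst-group objectives [Mohri et al., 2019, Sagawa et al., 2020] and their KL-regularized versions [Guo and Yang, 2024, Hamada et al., 2026] derive the weights from a scalar objective. Power weights [Li et al., 2020] and inverse-loss weights [Kundroo et al., 2026] are also normalized gradients of functions of the losses. Our lower bound shows that such a function is necessary.

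**Clipping and local steps.** Clipping individually computed gradients is standard in private learning [Abadi et al., 2016]. It biases the update [Koloskova et al., 2023], and the clipped field need not be a gradient [Song et al., 2021]. The FedAvg field need not be a gradient either [Charles and Rush, 2022]. Boudou et al. [2026] study how non-affine aggregation destroys monotonicity in convex problems. These results concern the update field or particular iterations. Ours concern all algorithms, and measure progress by the method's own residual, so bias is not the obstruction.

**Integrability of preferences.** The link between the existence of a utility function, the Frobenius condition, and the absence of improving cycles is classical [Ville, 1951, Debreu, 1972, Hurwicz and Richter, 1979]. Our loops are Ville cycles, and for rules that depend only on losses, Proposition 1 is a version of that theory. The computational dichotomy is our contribution.

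**Query lower bounds.** Hidden paths were used by Hirsch et al. [1989] to prove lower bounds for Brouwer fixed points. Randomized and Euclidean-norm versions are due to Babichenko [2016] and Rubinstein [2016]. Fearnley et al. [2021] use paired valleys and ridges for gradient descent, and Carmon et al. [2020] hide directions by random embedding. We borrow these ideas. For a smooth gradient field, the length of a descent path is bounded by the loss range divided by the accuracy. Our construction removes this limit for every rule in our class that lacks a welfare function.

## 3 Problem formulation

### 3.1 Instances and rules

Fix $G\ge2$. Write $\Omega=(0,\infty)^G$, let $\Delta$ be the probability simplex, and let $\mathbf 1$ be the all-ones vector. An instance is a smooth map $L=(L_1,\dots,L_G):\mathbb R^D\to\Omega$. Its Jacobian $\nabla L(\theta)\in\mathbb R^{G\times D}$ has the client gradients as rows.

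**Assumption 1 (Instances).** For some $M\ge1$ and all $g,\theta$,
$$L_g(\theta)\ge 1/M,\qquad L_g(0)\le M,\qquad \|\nabla^2L_g(\theta)\|\le M,\qquad \langle\nabla L_g(\theta),\theta\rangle\ge\|\theta\|^2/M-M.$$

We denote this class by $\mathcal L_D(M)$. The last condition holds, for example, for Lipschitz losses with weight decay.

A *rule* is a locally Lipschitz map $w(\ell,\Sigma)\in\Delta$, where $\ell\in\Omega$ and $\Sigma$ is a positive semidefinite $G\times G$ matrix. Its direction is
$$V(\ell,J)=J^\top w(\ell,JJ^\top),\qquad V_L(\theta)=V(L(\theta),\nabla L(\theta)).$$
The weights may thus depend on the losses and on all norms and angles of the gradients. We call $\theta$ an *$\epsilon$-equilibrium* if $\|V_L(\theta)\|\le\epsilon$. Since $\langle V_L(\theta),\theta\rangle>0$ when $\|\theta\|=2M$, Brouwer's theorem gives an exact equilibrium for every rule and instance.

Put $w_0(\ell)=w(\ell,0)$. A vector $c$ is a *center* of $(\ell,J)$ if $V(\ell,J-\mathbf 1c^\top)=0$, that is, if subtracting $c$ from all gradients produces an equilibrium.

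**Assumption 2 (Regular rule).** The map $w_0$ is $C^1$, and the set of centers of each $(\ell,J)$ is convex.

A rule that depends only on losses has the single center $J^\top w_0(\ell)$. Section 6 verifies convexity for clipping.

**Remark 1 (Policy gradients).** On the ball $\|\theta\|\le4M$, every instance satisfies $L_g\le25M^3$. There $L_g$ is the expected cost of a policy that selects a solution of cost $50M^3$ with probability $L_g/(50M^3)$, and one of cost zero otherwise. Its costs, scores, and REINFORCE variance are bounded. The lower bounds therefore apply to policy-gradient problems on this ball.

### 3.2 Welfarist rules

A *welfare function* is a $C^1$ function $U:\Omega\to\mathbb R$ whose gradient is nonnegative and nowhere zero. Smaller values are better. We call a rule *welfarist* if some welfare function satisfies
$$J^\top\nabla U(\ell)=0\ \Longrightarrow\ V(\ell,J)=0\qquad\text{for all }\ell,J.$$
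Every stationary point of $U\circ L$ is then an equilibrium. The rule may have other equilibria, and $V_L$ need not be a gradient.

**Proposition 1 (Local test).** A regular rule is welfarist if and only if it satisfies both of the following.

- **Neutrality:** $J^\top w_0(\ell)=0$ implies $V(\ell,J)=0$.
- **Integrability:** the one-form $\omega=\sum_g w_{0,g}(\ell)\,d\ell_g$ satisfies $\omega\wedge d\omega=0$ on $\Omega$.

In that case $\nabla U=\mu w_0$ for a positive continuous function $\mu$.

## 4 Algorithm

For a welfarist rule it suffices to use the weights $w_0$. The server never evaluates $U$.

> **Algorithm 1** Loss-weighted federated descent
>
> **Require:** step size $\eta$, batch size $B$, number of rounds $T$; set $\theta^{(0)}=0$.
>
> For $t=0,\dots,T-1$:
>
> 1. Each client reports minibatch estimates $\hat\ell_g,\hat J_g$ of its loss and gradient at $\theta^{(t)}$.
> 2. The server projects each $\hat\ell_g$ onto $[1/M,25M^3]$ and forms $\hat v=\hat J^\top w_0(\hat\ell)$.
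> 3. If $\|\theta^{(t)}-\eta\hat v\|\le4M$, set $\theta^{(t+1)}=\theta^{(t)}-\eta\hat v$. Otherwise set $\theta^{(t+1)}=\theta^{(t)}$.

Under partial participation, the server can hold the model fixed until every client has reported.

## 5 Convergence analysis

All proofs are in Appendix A.

### 5.1 Convergence for welfarist rules

**Theorem 1 (Tractable case).** Let $w$ be regular and welfarist, and let $L\in\mathcal L_D(M)$. Suppose each estimate has conditional mean-square error at most $M/B$. There are $\eta,C>0$, depending only on $w$ and $M$, such that Algorithm 1 satisfies
$$\frac1T\sum_{t<T}\mathbb E\|V_L(\theta^{(t)})\|^2\le C\Big(\frac1T+\frac1B\Big).$$

Thus $O(\epsilon^{-2})$ rounds and $O(\epsilon^{-4})$ samples suffice, as for a single smooth loss.

### 5.2 An exponential lower bound for every other rule

A *query* at $\theta$ returns the exact values and all derivatives of all client losses. We call a search problem *exponentially hard* if, for all large $D$, there is a distribution over its $D$-dimensional instances on which every randomized algorithm with at most $e^{D/600}$ queries succeeds with probability at most $e^{-D/2000}$.

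**Theorem 2 (Intractable case).** Let $w$ be regular and not welfarist. There are constants $M,\epsilon>0$, depending only on $w$, such that finding an $\epsilon$-equilibrium in $\mathcal L_D(M)$ is exponentially hard.

Searching a net of the ball of radius $2M$ takes $2^{O(D)}$ queries, so the complexity is $2^{\Theta(D)}$. Together, the theorems show that a regular rule admits a subexponential algorithm for every fixed $M$ and $\epsilon$ only if Algorithm 1 already attains the dimension-free rate.

### 5.3 Local steps

With $K$ local steps of size $\eta$, client $g$ computes $\theta_{g,0}=\theta$ and $\theta_{g,k+1}=\theta_{g,k}-\eta\nabla L_g(\theta_{g,k})$. One round of FedAvg [McMahan et al., 2017] maps $\theta$ to $\theta-\eta K F(\theta)$, where
$$F(\theta)=\frac1{GK}\sum_{g=1}^G\sum_{k=0}^{K-1}\nabla L_g(\theta_{g,k}).$$

**Theorem 3 (Fixed points of FedAvg).** Fix $G,K\ge2$ and $\eta,\beta>0$. There are constants $M,\epsilon>0$ such that finding $\theta$ with $\|F(\theta)\|\le\epsilon$ is exponentially hard. This holds for instances in $\mathcal L_D(M)$ whose losses are $\beta$-smooth and for which $F$ has an exact zero.

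The product $\eta K\beta$ may be an arbitrarily small constant, so unstable local steps play no role. For $K=1$, the field $F$ is the gradient of the average loss, and $O(\epsilon^{-2})$ queries suffice.

## 6 Applications

**Adaptive temperatures.** The divisive logits $(\ell_g/\bar\ell-1)/\lambda$ of Hamada et al., where $\bar\ell$ is the mean loss, give a softmax with temperature $\lambda\bar\ell$.

**Corollary 1.** Let $w_g\propto\exp(\ell_g/\vartheta(\ell))$, where $\vartheta>0$ is $C^1$. The rule is welfarist if and only if the vectors $w$, $(w_g\ell_g)_g$, and $\nabla\vartheta$ are linearly dependent at every $\ell$. In particular, for every $\lambda>0$, the divisive rule is tractable for $G=2$ and exponentially hard for $G\ge3$.

The hardness comes from the choice of normalizer. The following one is an Orlicz premium in the sense of Haezendonck and Goovaerts [1982].

**Corollary 2.** Define $U(\ell)$ by
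$$\frac1G\sum_g\exp\Big(\frac{\ell_g/U-1}{\lambda}\Big)=1.$$
The softmax rule with logits $(\ell_g/U-1)/\lambda$ is regular, welfarist, and invariant under a common rescaling of the losses. Moreover, $\bar\ell\le U\le\max_g\ell_g\le(1+\lambda\log G)\,U$.

**Per-client clipping.** Let $\operatorname{clip}(x)=x/\max\{1,\|x\|/H_c\}$. Given positive $C^1$ weights $a_g(\ell)$, the direction $\sum_g\operatorname{clip}(a_g(\ell)J_g)$ is a positive multiple of the direction of the rule
$$w_g\propto a_g/\max\{1,a_g\sqrt{\Sigma_{gg}}/H_c\}.\tag{1}$$

**Corollary 3.** For every such choice of weights, including uniform weights, and every $H_c>0$, rule (1) is tractable for $G=2$ and exponentially hard for $G\ge3$.

Clipping *after* aggregation leaves the equilibria unchanged. Note also that when every client is clipped, the factors $a_g$ cancel from (1). Hamada et al. report that every update was clipped in their diagnostic run. This cancellation may help explain why reweighting had little effect in their experiments.

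## 7 Conclusion

A regular weighting rule can be solved efficiently on nonconvex problems exactly when a welfare function lies behind it. For other rules, and for FedAvg with local steps of fixed size, no algorithm can guarantee a residual $\epsilon$ with $\mathrm{poly}(D,1/\epsilon)$ queries under Assumption 1. A guarantee for these methods must include an error floor, change the rule or step size with the accuracy, or assume more about the losses.

**Limitations.** The hard instances are worst-case constructions, and we do not claim that they arise in routing networks. The accuracy $\epsilon$ in Theorems 2 and 3 is independent of $D$, but it may be small and we do not optimize it. The classification excludes discontinuous rules and rules with nonconvex sets of centers.

## A Additional Details and Proofs

### A.1 Proof Roadmap

We first show that a failure of either condition in Proposition 1 produces small downhill loops, which we call pumps (A.2). We then prove Proposition 1 and Theorem 1 (A.3, A.4). For the lower bounds, we build a hidden curve (A.5) and place pumps along it (A.6). Theorems 2 and 3 follow by adding a few auxiliary parameters (A.7, A.8).

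### A.2 Pumps

Let $\mathcal Z\subset\Omega\times[0,1]\times\Delta$ be relatively closed. We read $(\ell,\sigma,q)\in\mathcal Z$ as saying that the weights $q$ can occur at losses $\ell$ when an auxiliary control has value $\sigma$.

We say that $\mathcal Z$ *has pumps at $\ell_0$* if there is $\delta>0$, with $\ell_0-2\delta\mathbf 1\in\Omega$, such that the following holds. For every sufficiently small $r>0$ there are smooth maps $\xi:\mathbb R\times[-\delta,\delta]\to\mathbb R^G$ and $\varsigma:\mathbb R\to[0,1]$, both $2\pi$-periodic in $s$, with $\|\xi\|_{C^1}\le r$ and
$$(\ell_0+u\mathbf 1+\xi(s,u),\ \varsigma(s),\ q)\in\mathcal Z\ \Longrightarrow\ q\cdot\partial_s\xi(s,u)<0.\tag{2}$$

**Lemma A.1.** The set $\mathcal Z$ has pumps at $\ell_0$ in each of the following cases.

(a) $\mathcal Z=\{(\ell,\sigma,w_0(\ell))\}$, where $w_0$ is $C^1$ and $\omega\wedge d\omega\ne0$ at $\ell_0$.

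(b) Some $e\in\mathbb R^G$ satisfies $q\cdot e<0$ whenever $(\ell_0,1,q)\in\mathcal Z$, and $q\cdot e>0$ whenever $(\ell_0,0,q)\in\mathcal Z$.

*Proof.* (a) At $\ell_0$, the form $d\omega$ does not vanish on $\ker\omega$. So there are $a,b\perp w_0(\ell_0)$ with $b\cdot\nabla w_0(\ell_0)a-a\cdot\nabla w_0(\ell_0)b<0$. Put $\ell_u=\ell_0+u\mathbf 1$ and $c_0(s)=a\cos s+b\sin s$, and define
$$c(s,u)=c_0(s)-(w_0(\ell_u)\cdot c_0(s))\mathbf 1,\qquad m(s,u)=\partial_sc\cdot\nabla w_0(\ell_u)c.$$
The mean $\bar m$ of $m(\cdot,0)$ is negative. Choose a periodic function $k$ with $k'=\bar m-m(\cdot,0)$. For small $\delta$ we have $m+k'\le\bar m/2$ whenever $|u|\le\delta$.

Let $\xi=tc+t^2k\mathbf 1$. Since $w_0(\ell_u)\cdot\partial_sc=0$,
$$w_0(\ell_u+\xi)\cdot\partial_s\xi=t^2(m+k')+o(t^2)$$
uniformly in $s,u$. This is negative for small $t>0$, and $\|\xi\|_{C^1}=O(t)$. A sufficiently close smooth $C^1$-approximation of $\xi$ preserves the strict inequality. Take $\varsigma=0$.

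(b) Since $\mathcal Z$ is closed and $\Delta$ is compact, there are $\gamma,\delta>0$ such that the two inequalities hold with margin $\gamma$ whenever $\|\ell-\ell_0\|_\infty\le2\delta$. Take smooth periodic functions $\varphi_\pm\ge0$ with mean one and disjoint supports. Let $\varsigma$ equal $1$ on the support of $\varphi_+$ and $0$ on the support of $\varphi_-$. Define a periodic $\xi$, independent of $u$, by $\xi(0)=0$ and
$$\xi'=t\big[(\varphi_+-\varphi_-)e+\gamma(\varphi_++\varphi_--2)\mathbf 1\big].$$
For small $t>0$, every $q$ in (2) satisfies $q\cdot\xi'\le-2\gamma t$. □

### A.3 Proof of Proposition 1

**Necessity.** Let $U$ be a welfare function for the rule. Choose $J$ with $\ker J^\top=\operatorname{span}\{\nabla U(\ell)\}$. Then $V(\ell,tJ)=0$, so $w(\ell,t^2JJ^\top)$ is parallel to $\nabla U(\ell)$ for all $t>0$. Letting $t\to0$ gives $\nabla U=\mu w_0$ with $\mu=\mathbf 1\cdot\nabla U>0$. Neutrality follows. If integrability failed, Lemma A.1(a) would give a closed curve along which $U$ strictly decreases, which is impossible.

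**Sufficiency.** Write $\ell=x+u\mathbf 1$ with $x\perp\mathbf 1$. Solve
$$\varphi'(t)=-w_0(tx+\varphi(t)\mathbf 1)\cdot x,\qquad\varphi(1)=u$$
backward in time, and put $\Psi_t(\ell)=tx+\varphi(t)\mathbf 1$. Then $\partial_t\Psi_t=x-(w_0\cdot x)\mathbf 1$. As $t$ decreases to $0$, the largest coordinate does not increase and the smallest does not decrease. The solution therefore exists on $[0,1]$ and is $C^1$ in $\ell$. Set $U(\ell)=\varphi(0)$. The scalar variational equation gives $\partial_uU>0$.

For $t>0$ we have $\partial_t\Psi_t=X(\Psi_t)/t$, where $X(\ell)=\ell-(w_0(\ell)\cdot\ell)\mathbf 1$. Because $\omega(X)=0$, the Lie derivative of $\omega$ along $X$ equals $i_Xd\omega$. It is a multiple of $\omega$, since
$$0=i_X(\omega\wedge d\omega)=-\omega\wedge i_Xd\omega.$$
Hence the pullback $\Psi_t^*\omega$ is a multiple of $\omega$ for $t>0$, and by continuity also for $t=0$. But $\Psi_0=U\mathbf 1$, so $\Psi_0^*\omega=dU$. Thus $\nabla U=\mu w_0$ with $\mu=\partial_uU>0$. By neutrality, the rule is welfarist. □

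### A.4 Proof of Theorem 1

Smoothness and nonnegativity give $\|\nabla L_g(0)\|^2\le2M^2$. On the ball of radius $4M$ it follows that $\|\nabla L_g\|\le H:=6M^2$ and $L_g\le25M^3$. On the corresponding compact box of losses, $U$ is bounded and $0<\mu_-\le\mu\le\mu_+$.

Let $v=\nabla L^\top w_0(L)$. On the ball, $v$ is $C_1$-Lipschitz with $C_1$ independent of $D$, and $\nabla(U\circ L)=\mu(L)v$. The error $e=\hat v-v$ satisfies $\mathbb E\|e\|^2=O(1/B)$. Choose $\eta=\min\{1/(2C_1),(H+1)^{-2}\}$.

At every point $\theta'$ on the segment of an accepted step,
$$\langle v(\theta'),\hat v\rangle\ge\langle v,\hat v\rangle-\tfrac12\|\hat v\|^2=\tfrac12(\|v\|^2-\|e\|^2).$$
So $U\circ L$ decreases by at least $\frac\eta2(\mu_-\|v\|^2-\mu_+\|e\|^2)$.

A step with $\|e\|\le1/2$ is always accepted. If $\|\theta\|\le2M$, its length is at most one. If $\|\theta\|\ge2M$, then $\langle v,\theta\rangle\ge\frac32\|\theta\|$, so $\langle\hat v,\theta\rangle\ge2$ and the step decreases $\|\theta\|$. A rejected step therefore has $\|v\|^2\le4H^2\|e\|^2$. Summing over all steps bounds the average of $\mathbb E\|v\|^2$ by $O(1/T+1/B)$.

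Finally, $J'=\nabla L-\mathbf 1v^\top$ satisfies $J'^\top w_0(L)=0$, so $V(L,J')=0$ by neutrality. Local Lipschitz continuity of $w$ then gives $\|V_L\|=O(\|v\|)$. □

### A.5 A Hidden Curve

Let $n$ be large and $N=\lfloor e^{n/500}\rfloor$. Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Call the sequence *admissible* if $|\langle v_i,v_j\rangle|\le1/10$ for all $i\ne j$. By Hoeffding's inequality, this fails with probability at most $N^2e^{-n/200}\le e^{-n/1000}$.

Consider the polygon that equals $tv_1$ for $t\le1$ and passes through $v_k$ at time $k$. Convolve it with a fixed smooth even probability density supported in $(-1/4,1/4)$. This gives a smooth curve
$$\gamma(t)=\sum_k\beta_k(t)v_k,\qquad -1\le t\le N-1.$$
At most three coefficients are nonzero at a time, and $\sum_kk\beta_k(t)=t$. For $k\ge2$, the coefficient $\beta_k$ vanishes unless $|t-k|<5/4$, and $\beta_1$ vanishes for $t\ge9/4$. For $t\ge5/4$, the coefficients are nonnegative and sum to one.

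For admissible sequences there is an absolute constant $c_0>0$ with
$$\|\gamma(t)-\gamma(t')\|\ge c_0\min\{1,|t-t'|\}.\tag{3}$$
Indeed, the Gram matrix of any six of the $v_k$ is at least $I/2$, so it suffices to check (3) for the coefficient vectors. If $|t-t'|>4$, their supports are disjoint and one has norm at least $1/\sqrt3$. If $|t-t'|\le4$, use
$$\sum_k(k-k_0)(\beta_k(t)-\beta_k(t'))=t-t',$$
with $k_0=t$ when $t,t'\ge5/4$ and $k_0=0$ otherwise. This sum has at most six nonzero terms, and their factors $k-k_0$ are bounded.

Put $\Gamma(s)=R\gamma(s/R)$ for a large absolute constant $R\ge600$, and let $\rho(z)=\operatorname{dist}(z,\Gamma)$. By (3), all parameters $s$ with $\|z-\Gamma(s)\|\le10$ lie in an interval of length $20/c_0$. On that interval $\|z-\Gamma(s)\|^2$ is uniformly strongly convex, because $\|\Gamma'\|\ge c_0$ and $\|\Gamma''\|=O(1/R)$. So each $z$ with $\rho(z)<10$ has a unique nearest parameter $s(z)$.

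Where $s(z)$ is not an endpoint, the implicit function theorem shows that $s$ and $\rho^2$ are smooth, with first and second derivatives bounded by absolute constants. Moreover,
$$\nabla\rho^2=2(z-\Gamma(s)),\qquad\nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-\langle z-\Gamma(s),\Gamma''(s)\rangle}.\tag{4}$$
These two gradients are orthogonal, and $\|\nabla s\|$ is bounded below. Since $\Gamma(s)=sv_1$ for $s\le3R/4$, we have $\|z\|^2=s^2+\rho^2$ along this initial segment.

Write $y=(z,h)\in\mathbb R^n\times\mathbb R$ and $s_*=R(N-2)$. Define the *end zone*
$$\mathcal E=\{(z,h):\rho(z)\le4,\ s(z)\ge s_*-1\}.$$
Call a smooth map *local* if it is a fixed function of $(y,s,\rho)$ where $\rho\le4$, and a fixed function of $y$ elsewhere. Here "fixed" means independent of $v_1,\dots,v_N$.

**Lemma A.2.** Condition on admissibility. An algorithm making at most $N/3$ queries to a local map outputs a point of $\mathcal E$ with probability at most $2e^{-n/1000}$.

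*Proof.* Say that $z$ *touches* $k$ if $\|z\|\le2R$ and $\langle z,v_k\rangle\ge R/4$. Suppose $\|z-\Gamma(Rt)\|\le10$ with $t\ge5/4$. Some $k>t-5/4$ has $\beta_k(t)\ge1/3$, and then
$$\langle z,v_k\rangle\ge R\big(\tfrac13-\tfrac1{15}\big)-10\ge R/4.$$
So if $z$ touches no index above $j$, every curve point within distance $10$ of $z$ has $t<j+5/4$. That arc is determined by $v_1,\dots,v_{j+2}$, and it determines the answer to the query.

Fix the algorithm's random seed and draw the $v_k$ without conditioning. Simulate the algorithm by answering query $i$ from the arc $t<2i-3/4$, giving an arbitrary answer if this is undefined. Count the output as a last query. The $i$-th simulated query $z_i$ depends only on $v_1,\dots,v_{2i-2}$. By Hoeffding's inequality, it touches a given later index with probability at most $e^{-n/128}$.

Hence, except with probability $N^2e^{-n/128}\le e^{-n/1000}$, no $z_i$ touches an index above $2i-2$. On this event, and for an admissible sequence, induction shows that the simulation equals the true run. Every curve point near the output then has $t<2N/3+5/4<N-3$, so the output is not in $\mathcal E$. Conditioning on admissibility at most doubles the exceptional probability. □

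### A.6 The Main Construction

**Proposition A.1.** Suppose $\mathcal Z$ has pumps at $\ell_0$, and let $r_0>0$. There are constants $c,C,\kappa,\nu>0$, independent of $n$ and of the admissible sequence, and local maps $L:\mathbb R^{n+1}\to[c,\infty)^G$ and $\sigma:\mathbb R^{n+1}\to[0,1]$ with the following properties.

(i) $L=Q\mathbf 1+E$, where $Q=\kappa h^2/2+\nu\|z\|^2$. The maps $E,\sigma$ and their first two derivatives are bounded by $C$. The vector $L-\ell_0$ is always within $r_0$ of the line $\mathbb R\mathbf 1$.

(ii) If $y\notin\mathcal E$, $q\in\Delta$, and $\operatorname{dist}((L(y),\sigma(y),q),\mathcal Z)\le c$, then $\|\nabla L(y)^\top q\|\ge c$.

*Proof.* **Step 1: A valley and a ridge.** Fix a smooth function $\psi$ that vanishes on $(-\infty,0]$, has positive derivative on $(0,\infty)$, and satisfies $\psi(t)\le t^2$, with equality for $t\ge1$. Put
$$d=\rho^2+\psi(-s)+\psi(s-s_*).$$
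Choose smooth functions as follows.

- $Y=Y(d)$ has $Y(0)=1$, $Y(4)\ge1/2$, $Y'<0$ on $[0,9)$, and $Y=0$ on $[9,\infty)$. It is extended by zero away from the curve.
- $W=W(\|z\|)$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and $W'<0$ on $(1,2)$.
- $a=a(h)\ge0$ is supported in $[-1,7/2]$ and nondecreasing on $(-\infty,3]$, with $a'\ge4$ on $[0,3]$.
- $b=b(h)$ is nondecreasing, zero for $h\le2$, positive for $h>2$, and constant for $h\ge5$. On $[3,4]$ it satisfies $b'>2(4+\max|a'|)$.

If $W>0$, then $d\le\|z\|^2<4$, so $Y\ge1/2$. Define
$$f=\tfrac12h^2-a(h)W-b(h)Y,\qquad\text{so that}\qquad\partial_hf=h-a'W-b'Y.$$
The choices above give
$$\partial_hf<0\quad\text{if }W=1\text{ and }h\le3,\qquad\text{or if }Y\ge\tfrac12\text{ and }3\le h\le4.\tag{5}$$

Consider the region $\mathcal R=\{\rho\le4,\ -4\le s\le s_*-1,\ 1\le h\le6\}$. There $f$ is a function of $(s,\rho,h)$ that does not depend on $n$, and it is constant in $s$ for $s\ge2$. We claim that every critical point of $f$ in $\mathcal R$ lies in one of the sets
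$$\{\rho=0,\ s\ge2,\ 2\le h\le3\},\qquad\{\rho=0,\ s\ge0,\ 4\le h\le5\}.\tag{6}$$
To see this, compute
$$s\,\partial_sf+\rho\,\partial_\rho f=-aW'\|z\|-bY'\big(2\rho^2-s\psi'(-s)\big).$$
Both terms on the right are nonnegative, so both vanish at a critical point. Also $Y>0$ there, since otherwise $W=0$ and $\partial_hf=h>0$. There are two cases.

- If $h\le3$, then $a>0$, so $W\in\{0,1\}$. By (5), $W=0$. Now $h=b'Y$ forces $h>2$, so $b>0$. The second term gives $\rho=0$ and $s\ge0$, and then $W=0$ gives $s\ge2$.
- If $h>3$, the second term again gives $\rho=0$ and $s\ge0$, so $Y=1$. Then (5) excludes $h\le4$, and $\partial_hf=h$ excludes $h\ge5$.

This proves the claim. The two sets in (6) have neighborhoods in $\mathcal R$ given by
$$\mathcal N_+=\{\rho<\tfrac12,\ s>1,\ \tfrac32<h<\tfrac{13}4\},\qquad\mathcal N_-=\{\rho<\tfrac12,\ s>-\tfrac12,\ \tfrac{15}4<h<\tfrac{11}2\}.$$
On $\mathcal N_+$ the function $Y$ is constant in $s$, and on $\mathcal N_-$ we have $a=0$. Therefore
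$$\partial_sf\ge0\ \text{ on }\mathcal N_+,\qquad\partial_sf\le0\ \text{ on }\mathcal N_-.\tag{7}$$
By (4) and compactness in the variables $(s,\rho,h)$, where it suffices to consider $s\le3$, there is an absolute constant $c_1>0$ with
$$\|\nabla f\|\ge c_1\quad\text{on }\mathcal R\setminus(\mathcal N_+\cup\mathcal N_-).\tag{8}$$

**Step 2: Adding the pumps.** Choose $\kappa\in(0,1]$ so that $u=\kappa f$ satisfies $u\ge-\delta$ everywhere and $u\le\delta$ for $|h|\le6$. Let $\chi_\pm$ be $[0,1]$-valued products of fixed cutoffs in $d$ and $h$, equal to one on $\mathcal N_\pm$ and supported in $\{d\le2\}$. Take $\chi_+$ supported in $1<h<7/2$, and $\chi_-$ supported in $7/2<h<6$. For a pump $(\xi,\varsigma)$ of size $r\le\min\{1,\delta,r_0\}$, set
$$L^0=\ell_0+u\mathbf 1+\chi_-\,\xi(s,u)+\chi_+\,\xi(-s,u),\qquad\sigma=\chi_-\,\varsigma(s)+\chi_+\,\varsigma(-s).$$
The pump terms in $L^0$ have Jacobian $O(r)$. Fix $r$ so small that (8) gives $\|\nabla L^{0\top}q\|\ge\kappa c_1/2$ on $\mathcal R\setminus(\mathcal N_+\cup\mathcal N_-)$, for all $q\in\Delta$.

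By periodicity and compactness, (2) holds with a margin. That is, there is $c_2>0$ such that $q\cdot\partial_s\xi\le-c_2$ whenever $q\in\Delta$ and the triple in (2) is within $c_2$ of $\mathcal Z$. Suppose $(L^0,\sigma,q)$ is within $c_2$ of $\mathcal Z$. On $\mathcal N_-$, inequality (7) gives
$$q\cdot\partial_sL^0=(1+q\cdot\partial_u\xi)\,\kappa\,\partial_sf+q\cdot\partial_s\xi\le-c_2.$$
On $\mathcal N_+$ both signs are reversed, so $q\cdot\partial_sL^0\ge c_2$. The vector $\nabla s$ is orthogonal to $\nabla\rho^2$ and $\nabla h$, and its norm is bounded below. Hence $\|\nabla L^{0\top}q\|$ is bounded below by a positive constant throughout $\mathcal R$.

**Step 3: The remaining space.** Put $L=L^0+\nu\|z\|^2\mathbf 1$. On $\mathcal R$ we have $\|z\|\le2R$, so the bounds of Step 2 persist when $\nu$ and $c$ are small enough. This proves (ii) on $\mathcal R$.

Outside $\mathcal R\cup\mathcal E$ the pump terms vanish, and all clients have the same gradient $\nabla(\kappa f+\nu\|z\|^2)$. There are three cases.

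- If $|h|>1$, its $h$-component is $\kappa h$.
- If $|h|\le1$ and $\|z\|\ge1$, then $b=0$, and its component along $z/\|z\|$ is at least $2\nu$.
- If $|h|\le1$ and $\|z\|\le1$, its $h$-component is $\kappa(h-a'(h))$. By (5) and compactness, this is bounded away from zero.

Decreasing $c$ if necessary proves (ii). Property (i), locality, and the bound $L\ge\ell_0-2\delta\mathbf 1$ follow from the formulas. □

In the next two sections, constants in $O(\cdot)$ are independent of $n$, of the admissible sequence, and of the scale $\Lambda$.

### A.7 Proof of Theorem 2

**Finding pumps.** For a $G\times G$ matrix $J$, write $J_q=J-\mathbf 1q^\top J$ and
$$\mathcal Z_J=\{(\ell,\sigma,q):q=w(\ell,\sigma^2J_qJ_q^\top)\}.$$
If integrability fails, then $\mathcal Z_0$ has pumps by Lemma A.1(a).

Otherwise neutrality fails, by Proposition 1. So there are $\ell_0,J$ with $J^\top w_0(\ell_0)=0$ and $V(\ell_0,J)\ne0$. Both conditions depend on $J$ only through $JJ^\top$, so we may take $J$ square. The centers of $(\ell_0,J)$ form a closed convex set that excludes $0$. Choose $x$ with $\langle c,x\rangle\le-2$ for every center $c$, and put $e=Jx+\mathbf 1$.

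If $(\ell_0,1,q)\in\mathcal Z_J$, then $V(\ell_0,J_q)=J_q^\top q=0$. Hence $J^\top q$ is a center, and $q\cdot e\le-1$. If $(\ell_0,0,q)\in\mathcal Z_J$, then $q=w_0(\ell_0)$ and $q\cdot e=1$. So $\mathcal Z_J$ has pumps by Lemma A.1(b).

**Realizing the control.** In either case, take $L,\sigma$ from Proposition A.1 for $\mathcal Z_J$, with $r_0=1$. For a large constant $\Lambda$, put $y=\theta/\Lambda$ and define
$$\tilde L(\theta,\zeta)=L(y)+\sigma(y)J\sin\zeta+\tfrac\Lambda2\|\zeta\|^2\mathbf 1,\qquad\zeta\in\mathbb R^G,$$
where the sine acts coordinatewise. Each loss is at least $c-\|J\|^2/(2\Lambda)>0$. Each is also a positive definite quadratic plus a function bounded in $C^2$. Hence $\tilde L\in\mathcal L_D(M)$ with $D=n+1+G$ and $M$ independent of $n$. The two blocks of the Jacobian are
$$\partial_\theta\tilde L=\Lambda^{-1}\big[\nabla L+(J\sin\zeta)\nabla\sigma^\top\big],\qquad\partial_\zeta\tilde L=\sigma J\operatorname{diag}(\cos\zeta)+\Lambda\mathbf 1\zeta^\top.$$

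Set $\epsilon=\Lambda^{-2}$, and let $(\theta,\zeta)$ be an $\epsilon$-equilibrium with weights $q$. The second block first gives $\zeta=O(\Lambda^{-1})$, and then
$$\Lambda\zeta=-\sigma J^\top q+O(\Lambda^{-2}),\qquad\partial_\zeta\tilde L=\sigma J_q+O(\Lambda^{-2}).$$
The first block gives
$$\|\nabla L(y)^\top q\|=O(\Lambda^{-1}).\tag{9}$$
By property (i), this implies $\|y\|=O(1)$. Consequently $\tilde L=L(y)+O(\Lambda^{-1})$, and the Gram matrix of the gradients is $\sigma^2J_qJ_q^\top+O(\Lambda^{-2})$. Thus
$$\|q-w(L(y),\sigma^2J_qJ_q^\top)\|=O(\Lambda^{-1}).$$

The triples $(L(y),\sigma,q)$ lie in a fixed compact subset of $\Omega\times[0,1]\times\Delta$. Their distance to $\mathcal Z_J$ therefore tends to zero as $\Lambda\to\infty$, uniformly in $n$. For a large fixed $\Lambda$, equation (9) and property (ii) force $y\in\mathcal E$.

One query to $(L,\sigma)$ answers one query to $\tilde L$. For large $D$ we have $N/3\ge e^{D/600}$ and $2e^{-n/1000}\le e^{-D/2000}$, so Lemma A.2 completes the proof. □

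### A.8 Proof of Theorem 3

Below, $\operatorname{avg}$ denotes an average over $0\le k<K$, and also over clients when $g$ appears. Define
$$p_k(A)=\eta\sum_{j=0}^{k-1}(1-\eta A)^j,\qquad P=\operatorname{avg}p_k,\qquad I=\tfrac12\operatorname{avg}(p_k^2+p_k').$$
Since $K\ge2$, we have $I(0)=\frac{\eta^2}4\operatorname{avg}k(k+1)>0$. Fix $0<\alpha\le\min\{\beta/4,1/(2\eta)\}$ with $I(\alpha)>0$. Then $X(A)=\int_\alpha^AI$ has a smooth inverse near $X=0$.

**The instance.** Consider $\mathcal Z=\{(\ell,\sigma,(\sigma,1-\sigma))\}$, with two loss coordinates. Lemma A.1(b) applies at $\ell_0=(1,1)$ with $e=(-1,1)$. Take $L_1,L_2,\sigma$ from Proposition A.1 with $r_0$ small, and set
$$A=X^{-1}(L_1-L_2),\qquad S=\sqrt{1+\sigma},\qquad\Phi=2L_2-L_1+\tfrac12P(A)S^2.$$
Choose numbers $b_g$ with $\operatorname{avg}b_g=0$ and $\operatorname{avg}b_g^2=1$. Let $m(\zeta)=Zm_0(\zeta/Z)$, where $m_0$ is smooth, compactly supported, and equal to the identity on $[-1,1]$. With $y=\theta/\Lambda$ and $\zeta\in\mathbb R$, define
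$$f_g(y,\zeta)=C_0+\Phi(y)+\tfrac\alpha2\zeta^2+\tfrac12(A(y)-\alpha)m(\zeta)^2-b_gS(y)m(\zeta),\qquad\tilde L_g(\theta,\zeta)=f_g(y,\zeta).$$

We have $m''=O(1/Z)$, and $(m^2)''$ is bounded uniformly in $Z$. Choose $Z\ge2K\eta\max_g|b_g|$ large and $r_0$ small, so that $\partial_\zeta^2f_g\in[\alpha/2,2\alpha]$ everywhere. Choose $C_0$ so that $f_g\ge1$. The other Hessian blocks of $\tilde L_g$ are $O(1/\Lambda)$, so the losses are $\beta$-smooth for large $\Lambda$.

Each loss is the quadratic $Q(\theta/\Lambda)+\alpha\zeta^2/2$ plus a function bounded in $C^2$. Thus $\tilde L\in\mathcal L_{n+2}(M)$ for a constant $M$. For large $\Lambda$, it also follows that the FedAvg map is a strict linear contraction plus a bounded continuous map. It has a fixed point by Brouwer's theorem.

**Local steps with $y$ frozen.** Each local update of $\zeta$ is a contraction with factor at most $1-\eta\alpha/2$. Starting from $\zeta=0$, the iterates stay in $[-Z,Z]$ and equal
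$$\zeta_{g,k}=b_gS\,p_k(A),\qquad0\le k\le K.$$
Their average over clients is zero, so $0$ is a fixed point of the averaged map. The frozen $\zeta$-component of $F$ therefore has absolute value at least $\alpha|\zeta|/(2K)$. Along the iterates from $0$,
$$\begin{aligned}\operatorname{avg}\nabla_yf_g(y,\zeta_{g,k})&=\nabla\Phi+\tfrac12S^2\operatorname{avg}(p_k^2)\nabla A-PS\nabla S\\&=\nabla(2L_2-L_1)+S^2I(A)\nabla A\\&=\sigma\nabla L_1+(1-\sigma)\nabla L_2.\end{aligned}\tag{10}$$
The last equality uses $S^2=1+\sigma$ and $I(A)\nabla A=\nabla(L_1-L_2)$.

**The actual local steps.** Each step changes $y$ by $O((1+\|y\|)\Lambda^{-2})$. The gradients of $f_g$ are Lipschitz and $K$ is fixed. So the components $F_\zeta$ and $\Lambda F_\theta$ differ from the frozen averages of $\partial_\zeta f_g$ and $\nabla_yf_g$ by $O((1+\|y\|)\Lambda^{-2})$.

Suppose $\|F\|\le\epsilon:=\Lambda^{-2}$, with $\Lambda$ large. Since $\nabla_yf_g=\nabla Q+O(1)$, the $\theta$-component gives $\|y\|=O(1)$. The $\zeta$-component then gives $\zeta=O(\Lambda^{-2})$. By (10),
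$$\|\sigma\nabla L_1+(1-\sigma)\nabla L_2\|=O(\Lambda^{-1}).$$
For a large fixed $\Lambda$, property (ii) forces $y\in\mathcal E$. Lemma A.2 now applies as in A.7. □

### A.9 Proofs of the Corollaries

*Proof of Corollary 1.* The rule depends only on losses, so it is regular and neutral. Integrability is unchanged when $\omega$ is multiplied by a positive $C^1$ function. We may therefore use $\tilde\omega=\sum_ge^{\ell_g/\vartheta}d\ell_g$, for which
$$d\tilde\omega=d(1/\vartheta)\wedge\sum_g\ell_ge^{\ell_g/\vartheta}d\ell_g.$$
So $\tilde\omega\wedge d\tilde\omega=0$ exactly when the three stated vectors are dependent. This is automatic for $G=2$.

For $\vartheta=\lambda\bar\ell$, dependence means that $c_1+c_2\ell_g+c_3e^{-\ell_g/\vartheta}=0$ for all $g$, with $(c_1,c_2,c_3)\ne0$. A function $t\mapsto c_1+c_2t+c_3e^{-t/\vartheta}$ of this form has at most two zeros. Integrability thus fails at every $\ell$ with three distinct coordinates. Apply Theorems 1 and 2. □

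*Proof of Corollary 2.* The left side of the defining equation has negative derivative in $U$. It is at least one at $U=\bar\ell$ by Jensen's inequality, and at most one at $U=\max_g\ell_g$. So $U$ is unique, smooth, and homogeneous of degree one. Implicit differentiation shows that $\nabla U$ is a positive multiple of $(e^{\ell_g/(\lambda U)})_g$. Each summand in the defining equation is at most $G$, which gives the last inequality. □

*Proof of Corollary 3.* Rule (1) is locally Lipschitz, and $w_0\propto(a_g)_g$. Let $\operatorname{Hub}$ be the convex Huber function whose gradient is $\operatorname{clip}$. The centers are exactly the minimizers of the convex function
$$c\mapsto\sum_ga_g^{-1}\operatorname{Hub}(a_g(J_g-c)),$$
so the rule is regular.

For $G=2$, integrability is automatic, and neutrality holds because $\operatorname{clip}$ is odd. For $G\ge3$, choose scalar gradients with $(a_gJ_g)_g=(2H_c,-H_c,-H_c,0,\dots,0)$. They sum to zero, but their clipped values sum to $-H_c$. Neutrality fails, and Theorem 2 applies. □
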